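# Attribute Efficiency Between log n and n in Learning with Membership Queries Only

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Hellerstein and Littlestone asked whether a projection and embedding-closed (p.e.c.) class that is learnable with $n^\alpha$ dependence on the number of attributes, for some $\alpha<1$, must be learnable with logarithmic dependence. We settle this question, unconditionally, for their model of deterministic learning with membership queries only, in which the learner is not told the number $r$ of relevant attributes.

The answer is no. A class of read-once formulas with at most one exclusive-or gate is learnable in polynomial time with $\mathrm{poly}(r)\sqrt n$ queries, and requires more than $\sqrt n$. For every rational $\alpha\in(0,1)$ we give a p.e.c. class that requires $\Omega(n^\alpha)$ queries even when $r=0$, and that is learnable, with no bound on running time, with $O(2^r n^\alpha\log n)$ queries. In contrast, the answer is yes for p.e.c. classes that are also closed under identification of variables. For these classes, the number of queries needed to recognize a constant function is bounded, logarithmic, or at least linear.

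## 1 Introduction

A learner often observes $n$ attributes of which only $r\ll n$ affect the target concept. Blum, Hellerstein and Littlestone [4] proposed two standards for coping with the irrelevant ones. An algorithm is *attribute-efficient* if its cost grows with $n$ at most as $n^\alpha$ for some $\alpha<1$, and *strongly attribute-efficient* if it grows at most as $\log n$. They left open whether the two standards define the same learnable classes.

When mistakes and membership queries are both allowed, the standards coincide by the transformations in [4]. We study the model with membership queries alone. The examples given in [4] for this model lie at the two extremes: learnable monotone classes have logarithmic dependence on $n$, while parity functions require $n$ queries. We ask what lies between.

### 1.1 The model

We use the QU model of [4] (see also Angluin [1]). A concept class $C$ consists of sets $C_n$ of boolean functions on $n$ variables. The learner is given $n$ and may query the target $f\in C_n$ at any assignment. It must halt with a representation of $f$. It is not given the number $r$ of relevant variables of $f$, or the complexity $s$ of $f$. Algorithms are deterministic unless stated otherwise.

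An algorithm is attribute-efficient if it makes at most $\mathrm{poly}(r,s)\,n^\alpha$ queries for some $\alpha<1$. It is strongly attribute-efficient if it makes at most $\mathrm{poly}(r,s)\log n$ queries. It is *polynomial* if it runs in time $\mathrm{poly}(n,s)$.

A class is *p.e.c.* if it is closed under fixing variables to constants, renaming variables, and adding irrelevant variables. It is *identification-closed* if it is closed under substituting one variable for another.

### 1.2 Informal statement of results

In Section 3 we separate the two standards. The essential members of the separating class have the form $v\oplus\varphi$, where $v$ is a variable and $\varphi$ is a monotone read-once DNF formula in the other variables. This class is learnable in polynomial time with $\mathrm{poly}(r)\sqrt n$ queries, and the factor $\sqrt n$ is necessary. Thus the result for monotone classes [4, Corollary 8] fails as soon as one exclusive-or gate is allowed.

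In Section 4 we show that every rational exponent in $(0,1)$ is the optimal exponent of $n$ for some p.e.c. class. Here complexity is measured by truth-table size, $s=2^r$. The matching upper bound counts queries only. A polynomial algorithm achieves a larger exponent, still below 1.

In Section 5 we show that no such example is identification-closed. For identification-closed p.e.c. classes, polynomial attribute-efficient learnability implies polynomial strongly attribute-efficient learnability. The restriction is a natural one. Among classes closed under adding irrelevant variables, it singles out those definable by algebraic identities [7].

The closest earlier work beyond [4] is by Bshouty and Hellerstein [6]. They proved that if the learner *is* given $r$, then every polynomially learnable p.e.c. class is learnable attribute-efficiently, and that the analogous implication fails in their randomized model. We know of no earlier separation of the two standards in the QU model. The gap in Section 5 resembles Wiegold's logarithmic-or-linear dichotomy for generating sets of powers of finite groups (see [10]), but we use no result from that theory. We make no claims about the mistake-bound models.

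## 2 Additional Definitions

Let $V$ be the set of $n$ variables. We identify an assignment, or *point*, with the set of variables that it sets to 1. A *$b$-point* of $f$ is a point where $f$ has value $b$. Logarithms are to base 2.

A nonempty set $H$ of points is a *test set* for $C_n$ if every nonconstant $f\in C_n$ takes both values on $H$. (This is called a constant test set in [5].) Let $\tau_C(n)$ be the least size of a test set. The following lemma restates the connection between learning and constant functions found in [4, Section 5].

**Lemma 1** *Let $C$ be a p.e.c. class containing a nonconstant function.*

*(a) Every algorithm for learning $C$ makes at least $\tau_C(n)/2$ queries on one of the two constant targets.*

*(b) Given a test set $H$, one can learn $C_n$ with at most $2^{r+1}|H|+r\lceil\log n\rceil$ queries, in time $\mathrm{poly}(n,2^r,|H|)$.*

*(c) Suppose a polynomial algorithm learns $C$ with $Q(n,s)$ queries, where $Q$ is non-decreasing, and test sets of size $t(n)$ can be constructed in polynomial time. Then a polynomial algorithm learns $C$ with at most $(r+1)(t(n)+1)Q(r,s)+r\lceil\log n\rceil$ queries.*

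**Proof:** (a) Both constants lie in $C_n$. Let $H_b$ be the set of queries made on the constant $b$. A nonconstant target equal to $b$ throughout $H_b$ would be misidentified. Hence $H_0\cup H_1$ is a test set.

(b) Keep a set $S$ of variables known to be relevant, initially empty. For each assignment to $S$, evaluate the corresponding projection on $H$. If every projection is constant, we have the truth table of $f$. Otherwise we have two points that agree on $S$ and have different values. Binary search between them finds a new relevant variable in at most $\lceil\log n\rceil$ queries. Add it to $S$ and repeat.

(c) Theorem 7 of [4] gives this bound whenever $t(n)$ queries and polynomial time suffice to decide whether a given projection of $f$ equals a given constant, and to find a counterexample if it does not. Evaluating the projection on a test set does both. □

## 3 A Class That Requires $\sqrt n$ Queries

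Let $X$ consist of all functions $\varphi$, $\neg\varphi$ and $v\oplus\varphi$, where $\varphi$ is a constant or a monotone read-once DNF formula, and the variable $v$ does not occur in $\varphi$. This class is p.e.c. We take $s=r$.

**Theorem 2** *A polynomial algorithm learns $X$ with $\mathrm{poly}(r)\sqrt n$ queries. Every algorithm for learning $X$ makes more than $\sqrt n$ queries on the constant target 0. Thus $X$ is learnable attribute-efficiently, but not strongly attribute-efficiently.*

**Proof:** We begin with the lower bound. Let $H$ be the set of queries made on the target 0, and suppose $|H|\le\sqrt n$. Form a bipartite graph joining each ordered pair $(x,y)$ of distinct points of $H$ to the variables in $x\setminus y$, and take a maximal matching. There are fewer than $n$ pairs, so some variable $v$ is unmatched. By maximality, every pair with $v\in x\setminus y$ is matched to a variable $u_{xy}\in x\setminus y$. These variables are distinct, so

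$$\varphi=\bigvee_{x\in H:\ v\in x}\ \ \bigwedge_{y\in H:\ v\notin y}u_{xy}$$

is read-once or constant. (This is a read-once form of two-point interpolation in lattices; cf. [3].)

If $x\in H$ contains $v$, then $x$ satisfies its own term. If $y\in H$ does not contain $v$, then $y$ falsifies $u_{xy}$ in every term. Hence $v\oplus\varphi$ vanishes on $H$. It is a nonzero member of $X$, so the algorithm fails on it.

For the upper bound we apply Lemma 1(c). Arrange the variables in a square grid of side $\lceil\sqrt n\rceil$. Let $H$ consist of $\emptyset$, $V$, the rows, and the complements of the columns. A nonconstant $f\in X$ has $f(\emptyset)\ne f(V)$ unless $f=v\oplus\varphi$ with $\varphi$ nonconstant. In that case $f(\emptyset)=f(V)=0$. Let $x$ be the row of $v$, and let $y$ be the complement of its column. Then $x\setminus y=\{v\}$, so $\varphi(x)\le\varphi(y)$. Since $f(x)=1-\varphi(x)$ and $f(y)=\varphi(y)$, one of these two values is 1. So $H$ is a test set of size $O(\sqrt n)$.

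It remains to give some polynomial algorithm for $X$. Monotone read-once formulas are learnable in polynomial time with membership queries [2]. After querying $\emptyset$ and $V$, this leaves only the case $f(\emptyset)=f(V)=0$. Search for a variable $u$ with $f(\{u\})=f(V\setminus\{u\})=1$. If $f=v\oplus\varphi$, then $v$ has this property, and another variable $u$ has it only if $f=v\oplus u$. So if no $u$ is found, $f$ is 0. Otherwise $u$ can serve as $v$, and we learn $\varphi$ by fixing $u$ to 0. □

## 4 Classes of Every Rational Exponent

**Theorem 3** *For every rational $\alpha\in(0,1)$ there is a p.e.c. class $W$ with the following properties.*

*(a) Every algorithm for learning $W$ makes $\Omega(n^\alpha)$ queries on the constant target 0.*

*(b) Some algorithm, with no bound on its running time, learns $W$ with $O(2^r n^\alpha\log n)$ queries.*

*(c) Some algorithm learns $W$ in time $\mathrm{poly}(n,2^r)$ with $O(2^r n^{2\alpha/(1+\alpha)})$ queries.*

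Put $\gamma=\alpha/(2-\alpha)$. A member of $W$ is specified by a set $S\subseteq V$, a downward closed family $\mathcal L$ of subsets of $S$, and an upward closed family $\mathcal U$ of subsets of $S$. Either family may be empty. We require that

$$|y\setminus x|>|S|^{1-\gamma}\qquad\text{for all }x\in\mathcal L,\ y\in\mathcal U.\tag{1}$$

The function has value 0 at $z$ exactly when $z\cap S\in\mathcal L\cup\mathcal U$. Fixing variables can only shrink $S$, and it preserves the differences $y\setminus x$ between the surviving points. So $W$ is p.e.c.

We use the parameters

$$R=n^{1/(1+\gamma)},\qquad K=R^\gamma,\qquad w=R^{1-\gamma}.$$

They satisfy $R=Kw$, $n=KR$ and $K^2=n^\alpha$. The lower bound rests on the next lemma, which we prove at the end of the section.

**Lemma 4** *Let $n$ be sufficiently large, and let $H$ be a set of at most $K^2/200$ points that includes $\emptyset$ and $V$. There are a set $S$ of at most $R$ variables and a partition $H=H_0\cup H_1$, with $\emptyset\in H_0$ and $V\in H_1$, such that $|(y\setminus x)\cap S|>w$ for all $x\in H_0$ and $y\in H_1$.*

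**Proof of Theorem 3 (given Lemma 4):** Call a chain $\emptyset=z_0\subseteq\dots\subseteq z_m=V$ *fine* for $S$ if each step adds at most $|S|^{1-\gamma}$ elements of $S$. A nonconstant $f$ specified by $(S,\mathcal L,\mathcal U)$ takes both values on a fine chain. Indeed, if $f(\emptyset)=f(V)=1$, then both families are empty and $f\equiv1$. If $f$ vanishes on the chain, then since (1) forbids a step from $\mathcal L$ to $\mathcal U$, either $\emptyset\in\mathcal U$ or $S\in\mathcal L$. In both cases $f\equiv0$.

(a) Let $H$ consist of $\emptyset$, $V$ and the queries made on the target 0. Suppose $|H|\le K^2/200$, and apply Lemma 4. Let $\mathcal L$ be the downward closure of $\{x\cap S:x\in H_0\}$, and let $\mathcal U$ be the upward closure in $S$ of $\{y\cap S:y\in H_1\}$. Condition (1) holds because $w\ge|S|^{1-\gamma}$, and the resulting function vanishes on $H$. Since $\emptyset\notin\mathcal U$ and $S\notin\mathcal L$, it does not vanish on a chain that adds one variable at a time. So the algorithm fails on it.

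(b) A smallest test set can be found by exhaustive search. By Lemma 1(b), it therefore suffices to exhibit chains with $O(K^2\log n)$ points in all, such that every nonempty $S$ has a fine one among them. A single chain with steps of $\lfloor w\rfloor$ variables has $O(K^2)$ points, and is fine for every $S$ with $|S|\ge R$.

For smaller sets we use random maps $\sigma:V\to\{1,\dots,B\}$. Each map gives a chain that adds one fiber at a time. Let $1\le|S|=p<R$, and put $j=\lfloor p^{1-\gamma}\rfloor+1\ge2$. The chain fails to be fine only if some $j$ elements of $S$ share a fiber. Note that $p/j\le p^\gamma\le K$, and that $p^\gamma\le j^{\gamma/(1-\gamma)}\le2^{(j-1)\gamma/(1-\gamma)}$. The failure probability is thus at most

$$\binom pj B^{1-j}\le\frac pj\left(\frac{ep}{(j-1)B}\right)^{j-1}\le\left(\frac{2^{\gamma/(1-\gamma)}\,2eK}{B}\right)^{j-1}.$$

For a suitable $B=O(K)$, this is at most $4^{1-j}\le2^{-j}\le2^{-p/K}$. If we take $\lceil K(\log n+2)\rceil$ independent maps, they all fail for $S$ with probability at most $(4n)^{-p}$. The sum over all $S$ is less than 1, so the required chains exist.

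(c) Put $R'=n^{1/(1+3\gamma)}$. As above, one chain with $O(R'^{4\gamma})$ points handles all $S$ with $|S|\ge R'$. Let $D=\lceil(1+3\gamma)/(2\gamma)\rceil$, and choose a prime $q$ with $2DR'^{2\gamma}\le q=O(R'^{2\gamma})$. Since $q^D\ge n$, we can label the variables by distinct polynomials of degree less than $D$ over $\mathbb F_q$. Evaluation at the $q$ field elements gives $q$ maps. Any two variables share a fiber under at most an $R'^{-2\gamma}/2$ fraction of them.

If $1\le|S|=p<R'$, then under some map at most $p^{2-2\gamma}/2$ ordered pairs of distinct elements of $S$ share a fiber. A fiber containing $j\ge2$ elements of $S$ then satisfies $j^2\le2j(j-1)\le p^{2-2\gamma}$, so the corresponding chain is fine. We have constructed a test set of size $O(R'^{4\gamma})=O(n^{2\alpha/(1+\alpha)})$ in polynomial time, and Lemma 1(b) applies. □

Randomization does not make $W$ strongly attribute-efficient. Taking $S=V$ and defining both families by cardinality gives $\Omega(n^\gamma)$ members with disjoint nonempty sets of 1-points. A bounded-error learner needs $\Omega(n^\gamma)$ expected queries to distinguish 0 from all of them.

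**Proof of Lemma 4:** The range $[0,n]$ contains $\lfloor K/24\rfloor$ disjoint half-open intervals of length $24R$. One of them contains the cardinalities of only $m\le K/8$ points of $H$. Let $H^*$ be the set of these points. The middle third of this interval has a subinterval of length at least $8R/(m+1)\ge8w$ with no cardinality in its interior. Let $H_0$ and $H_1$ be the points of $H$ below and above this gap. For $x\in H_0$ and $y\in H_1$ we have $|y|-|x|\ge8w$. Unless both points lie in $H^*$, we have $|y|-|x|\ge8R$.

Let $S_0$ contain each variable independently with probability $1/(4K)$. Its expected size is $R/4$. For a pair not contained in $H^*$, the expected size of $(y\setminus x)\cap S_0$ is at least $2w$. Since $w=n^{\Omega(1)}$, Chernoff bounds give a choice with $|S_0|\le R/2$ for which all these intersections are larger than $w$.

For the pairs inside $H^*$, write $\lambda(z)=\sum_{v\in z}\lambda_v$, and consider the polytope

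$$\{\lambda\in\mathbb R_{\ge0}^V:\ \lambda(z)=|z|\ \text{ for all }z\in H^*\cup\{V\}\}.$$

It is bounded, and each vertex has at most $m+1$ nonzero coordinates. It contains the all-ones vector, which is therefore the mean of some distribution on the vertices. Draw $\lceil2w\rceil$ vertices independently from this distribution, and let $S_1$ be the union of their supports. For large $n$ we have $|S_1|\le R/2$.

Fix $x\in H_0\cap H^*$ and $y\in H_1\cap H^*$. Every vertex satisfies

$$\lambda(y\setminus x)\ge\lambda(y)-\lambda(x)=|y|-|x|\ge8w.$$

Let $E$ be the part of $y\setminus x$ covered by the draws so far, and suppose $|E|\le w$. For the next draw, $\lambda(E)$ has expectation $|E|$. By Markov's inequality, $\lambda(E)<8w$ with probability at least $7/8$, and in that event the draw covers a new element of $y\setminus x$. Hence $|(y\setminus x)\cap S_1|>w$, except with probability $e^{-\Omega(w)}$. A union bound gives one $S_1$ that works for all pairs. Take $S=S_0\cup S_1$. □

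## 5 A Gap for Identification-Closed Classes

**Theorem 5** *Let $C$ be an identification-closed p.e.c. class. Exactly one of the following holds.*

1. *Every member of $C$ is monotone or the complement of a monotone function, and $\tau_C(n)\le2$.*
2. *$\tau_C(n)=\Theta(\log n)$, and test sets of size $O(\log n)$ can be constructed in polynomial time.*
3. *$\tau_C(n)=\Omega(n)$.*

**Corollary 6** *If an identification-closed p.e.c. class is learnable attribute-efficiently in the QU model by a polynomial algorithm, then it is learnable strongly attribute-efficiently in that model by a polynomial algorithm.*

**Proof:** Lemma 1(a) excludes the third case. In the other two, Lemma 1(c) applies. □

We need some terminology. A *block* is a nonempty set of variables, and $x^B$ denotes $x$ with the block $B$ flipped. The block is *sensitive* at $x$ if $f(x^B)\ne f(x)$. It is *rising* at $x$ if $B\cap x=\emptyset$, and *falling* if $B\subseteq x$. These are the two *directions*. A family of disjoint blocks *isolates* $x$ if every nonempty union of its members is sensitive at $x$. A *certificate* for $x$ is a set of variables that meets every sensitive block. Fixing these variables as in $x$ forces the value of $f$. Finally, $x$ *splits* a set $P$ if both $P\cap x$ and $P\setminus x$ are nonempty.

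Closing $C$ under complementing the output and under *reversal* (complementing all inputs at once) preserves its closure properties and at most doubles $\tau_C$. In the next three lemmas, $C$ is an identification-closed p.e.c. class that is also closed under these two operations, and **$\tau_C(n)$ is not $\Omega(n)$**. All constants may depend on $C$.

**Lemma 7** *The following hold for the members of $C$.*

*(T1) There is a $k$ such that no point is isolated by $k$ blocks of one direction together with one block of the opposite direction.*

*(T2) For every $j$ there is an $m$ such that any $m$ disjoint sensitive blocks of the same direction at a point include $j$ that isolate it.*

**Lemma 8** *For every $d$ there is a $c$ with the following property. If $g\in C$ and no 1-point of $g$ is isolated by $d$ singleton blocks, then every 1-point of $g$ has a certificate of size at most $c$.*

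**Lemma 9** *There is a $c$ with the following property. Suppose the variables of $f\in C$ are partitioned, and $f$ vanishes on every union of parts. Then there is a set of at most $c$ parts such that every 1-point of $f$ splits one of them.*

We first derive the theorem, and then prove the lemmas in order.

**Proof of Theorem 5 (given Lemmas 7–9):** If every member of $C$ is monotone or the complement of a monotone function, then $\{\emptyset,V\}$ is a test set. Otherwise some $f\in C$ has points $x\subset y\subset z$ with $f(x)=f(z)\ne f(y)$. Projecting onto the subcube between $x$ and $z$ gives a nonconstant function, on $p$ variables say, with equal values at its bottom and top points. If $n\ge p\,2^{|H|}$, then some $p$ variables agree with one another on every point of $H$. Embedding the function on these variables makes it constant on $H$. Hence $\tau_C(n)\ge\log(n/p)$.

It remains to construct test sets of size $O(\log n)$ when $\tau_C(n)$ is not $\Omega(n)$. We may assume that $C$ is closed under complement and reversal. Let $k$ be as in (T1). Let $c\ge1$ be the constant of Lemma 9, and let $c'\ge1$ be the constant of Lemma 8 for $d=4k$, both taken to be integers. Put

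$$\delta=\frac1{4c'},\qquad q=\frac{2c}{\delta^2},\qquad\varepsilon=\frac1{q^2},\qquad L=4^{1/\varepsilon},\qquad J=\lceil\log n\rceil.$$

Assign to the variables words in $\{1,\dots,L\}^J$, any two of which agree in at most $\varepsilon J$ positions. Gilbert's greedy method [8] does this in polynomial time, since each chosen word excludes at most $2^JL^{(1-\varepsilon)J}=L^J/2^J$ words. Position $i$ defines a partition $\sigma_i$ of $V$ into at most $L$ parts. Let $H$ consist of all unions of parts of $\sigma_i$, for each $i$. Then $|H|\le2^LJ=O(\log n)$.

Suppose a nonconstant $f\in C_n$ is constant on $H$. We may assume that it vanishes there. Let $x$ be a 1-point. For each $i$, Lemma 9 gives at most $c$ *special* parts of $\sigma_i$, one of which is split by any given 1-point. Let $U_i$ be their union. Call a variable *heavy* if it lies in $U_i$ for more than a $\delta$ fraction of the indices $i$, and *light* otherwise.

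There are fewer than $q$ heavy variables. To see this, suppose we had $q$ of them, and count the ordered pairs among them, equal pairs included, that share a part of $\sigma_i$. By the Cauchy–Schwarz inequality, the average count over $i$ exceeds $(\delta q)^2/c=2q$. By the choice of words, it is at most $q+\varepsilon q^2=q+1$, a contradiction.

Let $g$ be obtained from $f$ by fixing the heavy variables as in $x$. We claim that no 1-point of $g$ is isolated by $4k$ singletons. Otherwise $2k$ of these have the same direction, and since they are light, some $U_i$ misses $k$ of those. The corresponding 1-point $y$ of $f$ splits $U_i$. So one of the blocks $U_i\cap y$ and $U_i\setminus y$ has the direction opposite to these $k$ singletons. Flipping it leaves every special part of $\sigma_i$ unsplit, and therefore gives a 0-point whichever of the singletons are also flipped. This contradicts (T1).

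By Lemma 8, the 1-point of $g$ corresponding to $x$ has a certificate $T$ of at most $c'$ light variables. At most a quarter of the sets $U_i$ meet $T$. At most half of the partitions put two heavy variables in one part. Choose an $i$ for which neither happens. Modify $x$ by setting each special part of $\sigma_i$ entirely to the value of its heavy variable, or to 0 if it has none. The heavy variables and $T$ are unchanged, so the result is a 1-point. But it splits no special part of $\sigma_i$, a contradiction. □

**Proof of Lemma 7:** Suppose (T1) fails for every $k$. Identify the variables within each block, fix the other variables, and complement or reverse if necessary. This shows that $C$ contains

$$a\wedge\neg z_1\wedge\dots\wedge\neg z_k\tag{2}$$

for every $k$. A test set must then contain all $n$ points of cardinality 1, contrary to the assumption on $\tau_C$.

Now suppose (T2) fails for some $j$. By complement and reversal, we may assume that arbitrarily large counterexamples consist of rising blocks at 0-points. By Ramsey's theorem [9], they contain arbitrarily large subfamilies on which the function depends only on the number of blocks flipped. König's lemma then gives an infinite sequence $h:\{0,1,2,\dots\}\to\{0,1\}$, every prefix of which arises in this way. We have $h(0)=0$, $h(1)=1$, and $h(p)=0$ for some $2\le p\le j$. By projection and identification, $C$ contains every function

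$$x\mapsto h(c+w\cdot x)$$

with nonnegative integers $c$ and $w_v$. We obtain a contradiction in each of three cases.

*Case 1: $h$ has arbitrarily long runs of some value $b$.* For each $k$ we choose $c,d,N$ so that $h(c+da+N\sum_{i\le k}z_i)$ differs from $b$ exactly when $a=1$ and $z=0$. This gives (2) or its complement, contradicting (T1). If $h$ is eventually equal to $b$, take $N$ large, and let $(c,c+d)$ be $(0,1)$ if $b=0$ and $(1,p)$ if $b=1$. Otherwise take two maximal runs of $b$, each longer than $k$. Let $c$ be the first position of the earlier run, let $c+d$ be the position just before the later run, and let $N=1$.

*Case 2: all runs have length at most $\rho$, and for some $M\ge2$, $h$ is constant on arbitrarily long arithmetic progressions of difference $M$.* Let $H$ be a set of points with $M^{|H|}<2^n$. There are distinct sets $S,T\subseteq V$ with $|x\cap S|\equiv|x\cap T|\pmod M$ for all $x\in H$. Name them so that some $v$ lies in $S\setminus T$, and put $w=\mathbf 1_S+(M-1)\mathbf 1_T$. Then $w_v=1$, and for $x\in H$ the number $w\cdot x$ is a multiple of $M$ no larger than $nM$.

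Choose $c$ so that $h$ is constant on $c,c+M,\dots,c+\rho nM$. Choose $1\le i\le\rho$ with $h(c+i)\ne h(c)$. The function $h(c+i\,w\cdot x)$ is constant on $H$, but has different values at $\emptyset$ and $\{v\}$. Hence $\tau_C(n)\ge n/\log M$.

*Case 3: for every $M\ge1$, the progressions of difference $M$ on which $h$ is constant have bounded length.* Let $|H|<n$. There is an integer vector $\mu$ with $\mu\cdot x=0$ for all $x\in H$, and with $\mu_v>0$ for some $v$. Choose $J$ so that $h$ is not constant on any progression of difference $\mu_v$ with $J+1$ terms. Apply van der Waerden's theorem [9] to the multiples of $J\max_u|\mu_u|$. This gives $c$ and $N\ge J\max_u|\mu_u|$ such that $h$ is constant on $c,c+N,\dots,c+nN$.

For $0\le i\le J$, the function $h(c+N|x|+i\,\mu\cdot x)$ has nonnegative weights, so it lies in $C_n$. It equals $h(c)$ on $H$ and at $\emptyset$. Its value at $\{v\}$ is $h(c+N+i\mu_v)$, which differs from $h(c)$ for some $i$. Hence $\tau_C(n)\ge n$. □

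**Proof of Lemma 8:** Here "few" means at most a number depending only on $C$, $d$ and $\ell$. We prove two statements by induction on $\ell$.

- $(A_\ell)$ A 1-point has few disjoint sensitive blocks of size at most $\ell$.
- $(B_\ell)$ A 0-point that contains a 1-point has few disjoint sensitive rising blocks of size at most $\ell$. A 0-point contained in a 1-point has few disjoint sensitive falling blocks of size at most $\ell$.

The hypothesis and both statements are invariant under reversal. Statement $(A_1)$ follows from (T2) and the hypothesis.

We use the following sampling observation. Draw $j$ of $m$ disjoint blocks at random without repetition, and flip some of them in order. Suppose that, as long as the value of $g$ has not changed, at most $b$ of the remaining blocks are sensitive at the current point. Then the value changes with probability at most $jb/(m-j)$, which tends to 0 as $m$ grows.

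*$(A_\ell)$ implies $(B_\ell)$.* Let the 0-point $y$ contain the 1-point $y'$, and suppose $y$ has many disjoint sensitive rising blocks of size at most $\ell$. By (T2), a large subfamily isolates $y$. Draw $k$ of its members at random, with $k$ as in (T1). By $(A_\ell)$ and the sampling observation, with positive probability all $2^k$ points obtained by adding some of them to $y'$ are 1-points. These $k$ blocks and the falling block $y\setminus y'$ then isolate $y$, contradicting (T1). The other half of $(B_\ell)$ follows by reversal.

*$(A_{\ell-1})$ and $(B_{\ell-1})$ imply $(A_\ell)$.* Suppose the 1-point $x$ has many disjoint sensitive blocks of size at most $\ell$. Shrink each to a minimal sensitive block, and discard the few singletons. Each remaining block is a disjoint union $Y_i\cup Z_i$ of two smaller blocks, each of which is rising or falling. By keeping half of them and reversing if necessary, we may assume that every $Y_i$ is rising. By minimality, each $x^{Z_i}$ is a 1-point.

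Let $j$ exceed the bound in $(A_{\ell-1})$, and draw a random set $I$ of $j$ indices. By $(A_{\ell-1})$ and the sampling observation, $x'=x\cup\bigcup_{i\in I}Y_i$ is a 1-point with probability close to 1. For each $i\in I$, start instead from the 0-point $x^{Y_i\cup Z_i}$ and add the other chosen blocks $Y_{i'}$. Every point visited contains the 1-point $x^{Z_i}$. So $(B_{\ell-1})$ applies, and with probability close to 1 the final point $(x')^{Z_i}$ is a 0-point. For some $I$, all $j+1$ events occur. Then the 1-point $x'$ has $j$ disjoint sensitive blocks $Z_i$ of size less than $\ell$, a contradiction. This completes the induction.

Now let $x$ be a 1-point, and let $b$ be the bound in $(B_1)$. As in Nisan's bound on certificate size [11], take a maximal disjoint family of sensitive blocks of size at most $2b$. Its union $T_0$ meets every sensitive block of size at most $2b$, and has bounded size by $(A_{2b})$. Let $x^+$ be a maximal 1-point containing $x$, and let $x^-$ be a minimal 1-point contained in $x$. The singletons outside $x^+$ isolate $x^+$, and those inside $x^-$ isolate $x^-$. So $V\setminus x^+$ and $x^-$ each have fewer than $d$ elements. We claim that

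$$T_0\cup(V\setminus x^+)\cup x^-$$

is a certificate for $x$.

Let $B$ be a minimal sensitive block with $|B|>2b$, and put $y=x^B$. Flipping any one element of $B$ at $y$ gives a 1-point. Suppose more than $b$ elements of $B$ lie outside $x$. They are sensitive falling singletons at $y$, so by $(B_1)$ no 1-point contains $y$. It follows that $B\cap x=\emptyset$, since adding an element of $B\cap x$ to $y$ would give such a 1-point. Since $x^+$ does not contain $y=x\cup B$, the block $B$ meets $V\setminus x^+$. Otherwise more than $b$ elements of $B$ lie inside $x$, and the reversed argument shows that $B$ meets $x^-$. □

**Proof of Lemma 9:** Each 1-point splits a nonempty set of parts. Call the inclusion-minimal sets that arise in this way *cores*. We bound both the size of a core and the number of pairwise disjoint cores. The union of a maximal disjoint family of cores is then the required set of parts.

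Let $I$ be a core, and let $x$ be a 1-point that splits exactly the parts in $I$. Each $P\in I$ can be made unsplit by flipping either the rising block $P\setminus x$ or the falling block $P\cap x$. By minimality, doing this to one or more parts of $I$ gives a 0-point. So (T1) implies $|I|\le k$.

Obtain $g_I\in C$ from $f$ by fixing the variables in the parts of $I$ as in $x$, and identifying the variables within each other part. This function has a 1-point. No 1-point of $g_I$ is isolated by $2k$ singletons. For if it were, we could take $k$ of them with the same direction, view them as blocks for $f$, and add a block of the opposite direction that makes a part of $I$ unsplit. By minimality of $I$, this would contradict (T1). Lemma 8 therefore gives a constant $c_0$, and an assignment $\pi_I$ to at most $c_0$ parts outside $I$ that forces $g_I=1$.

Suppose there are many pairwise disjoint cores. By averaging, some union of parts satisfies $\pi_I$ for at least a $2^{-c_0}$ fraction of them. Keep only these cores. Join two of them if the assignment of one involves a part of the other. This graph has average degree at most $2c_0$, so it has an independent set containing at least a $1/(2c_0+1)$ fraction of its vertices. Keep only the cores in this set, and delete their parts from the chosen union. The result is a 0-point $y$ that still satisfies every retained $\pi_I$.

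For a retained core $I$, let $P_I$ be the union of its parts, and let $Z_I$ be the intersection of $P_I$ with the 1-point chosen for $I$. Then $y\cup Z_I$ is a 1-point. So is $y\cup Z_I\cup P_{I'}$, for any other retained core $I'$.

By (T2), a large subfamily of the rising blocks $Z_I$ isolates $y$. Fix one member $Z_{I_0}$, and put $y^*=y\cup P_{I_0}$. This is a union of parts, hence a 0-point, and the other members of the subfamily are sensitive rising blocks at it. By (T2) again, some $k$ of them isolate $y^*$.

Finally, consider the falling block $P_{I_0}\setminus Z_{I_0}$ at $y^*$. Flipping it, along with any of those $k$ blocks, gives the union of $y$, $Z_{I_0}$ and those blocks. This is a 1-point, because the subfamily isolates $y$. Thus $k$ rising blocks and one falling block isolate $y^*$, contradicting (T1). □
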